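# Online Out-of-Distribution Detection Needs a Dependence Correction or Summable Weights, but Not Both

Claude

*Autonomous unpublished manuscript*

## Abstract

The g-LOND algorithm for online out-of-distribution (OOD) detection has two safeguards on its false discovery rate (FDR): it inflates every p-value, and its weights $\gamma_i$ are summable. We show that either one suffices when the in-distribution p-values are exchangeable, however strongly they are dependent and wherever the OOD examples occur. Without inflation, the FDR is at most $(1+\gamma_1)\alpha$ whenever $i\gamma_i$ is nonincreasing, and an excess of order $\gamma_1\alpha$ can occur. For $\gamma_i\propto i^{-v}$ this gives FDR at most $v\alpha$, although the worst case under arbitrary dependence tends to one as $v\downarrow1$. With inflation, the divergent weights $\gamma_i=1/(i+1)$ are valid, and we find their worst-case FDR exactly. We also identify the quantity that governs the worst case for general nonincreasing weights. On an i.i.d. stream, nonincreasing summable weights drive the false positive rate to one. Under a single-crossing condition, the divergent weights attain the limiting false positive rate of the offline e-BH procedure at the same level.

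## 1. Introduction

A deployed classifier must decide whether each input is in-distribution (ID) before the next one arrives. Ma et al. (2025) treat this task as online multiple testing. Their g-LOND algorithm declares the $i$-th example OOD when

$$f(p_i)\le \alpha\gamma_i\,(D(i-1)+1),\tag{1}$$

where $p_i$ is a p-value and $D(i-1)$ counts the earlier rejections. They prove FDR control under arbitrary dependence from two conditions:

$$\int_0^1\frac{du}{f(u)}\le1\qquad\text{and}\qquad\sum_{i\ge1}\gamma_i=1.\tag{2}$$

Both are costly. The first forces $f(u)/u\to\infty$ as $u\to0$, so the strongest evidence is discounted the most. For nonincreasing weights, the second forces the testing levels to zero even if every example is rejected.

The dependence that motivates g-LOND has a particular source: all test examples are compared with the same trained model and calibration data. Such dependence can be strong, and for general constructions of p-values it need not be positive. However, it treats all ID examples alike. This suggests a question: *which of the conditions in (2) is still needed when the ID p-values are exchangeable?*

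For the offline Benjamini–Hochberg (BH) procedure, exchangeability brings no benefit, since any bad joint law can be symmetrized without changing the FDR. For (1) it makes either condition dispensable. Our contributions are as follows.

- (1) We bound the worst-case FDR of g-LOND under exchangeable nulls from both sides, for general $f$ and nonincreasing $\gamma$. In particular, uncorrected LOND with the weights $\gamma_i\propto i^{-v}$ of Ma et al. has FDR at most $v\alpha$. At $v=1.1$, the bound available from arbitrary dependence is about $10\alpha$.
- (2) We compute the worst-case FDR exactly for $\gamma_i=1/(i+1)$. The integral condition in (2) alone gives level $\alpha$.
- (3) For these weights, we bound the probability of missing an OOD example uniformly over time. We also give conditions under which the online decisions asymptotically agree with those of offline e-BH.

## 2. Related Work

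**OOD Detection.** Bates et al. (2023) show that empirical p-values built from one fixed score and a shared calibration set satisfy positive regression dependence on a subset (PRDS). Their argument uses the ordering given by a single score. It does not cover p-values that combine several scores, or whose score is refitted for each test example. Our assumption covers these cases. Ma et al. (2025) introduce the rule (1) and study its false positive rate (FPR) when the signal grows with the length of the stream.

**FDR Control.** LOND is due to Javanmard & Montanari (2015), and Zrnic et al. (2021) prove its validity under PRDS. Under arbitrary dependence, the correction of Javanmard & Montanari, which follows Benjamini & Yekutieli (2001), amounts to the bound

$$\mathrm{FDR}\le\alpha\sum_i\gamma_iH_i,\qquad H_i=1+\tfrac12+\dots+\tfrac1i,\tag{3}$$

for uncorrected LOND. The LORD rules (Javanmard & Montanari, 2018; Ramdas et al., 2017) can keep their levels from vanishing. Their guarantees assume independence, or positive dependence together with conditional superuniformity (Fisher, 2022).

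Under (2), $1/f$ converts p-values to e-values (Vovk & Wang, 2021), so g-LOND is an instance of e-LOND (Xu & Ramdas, 2024). Xu et al. (2026) strictly improve e-LOND under arbitrary dependence, but retain summable weights. Their guarantees also hold at data-dependent times, whereas ours concern each fixed time.

Exchangeability has been used to sharpen tests of a single hypothesis (Ramdas & Manole, 2023; Gasparin et al., 2025). The preprint arXiv:2612.48850 studies offline BH for conditionally independent p-values with a common conditional null law, which is a submodel of ours. Our upper bounds adapt the leave-one-out argument for monotone rules (Javanmard & Montanari, 2018; Ramdas et al., 2017), with a swap in place of independence. Our lower bounds mix over p-value scales, in the spirit of Guo & Rao (2008).

## 3. Preliminaries

### 3.1. A Statistical Framework with Exchangeable Nulls

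The $i$-th null hypothesis states that the $i$-th test example is ID. Let $\mathcal H_0(n)$ and $\mathcal H_1(n)$ be the null and non-null indices up to time $n$. Let $r_i\in\{0,1\}$ indicate rejection, and put $D(n)=r_1+\dots+r_n$. Then

$$\mathrm{FDP}(n)=\frac{\sum_{i\in\mathcal H_0(n)}r_i}{D(n)\vee1},\qquad \mathrm{FDR}(n)=\mathbb E\,\mathrm{FDP}(n),\qquad \mathrm{FPR}(n)=\frac{\sum_{i\in\mathcal H_1(n)}(1-r_i)}{|\mathcal H_1(n)|\vee1}.$$

As in Ma et al. (2025), ID is the positive class, so the FPR is the fraction of OOD examples missed. The null set is deterministic. If it is random, the following definition is imposed conditionally on it.

**Definition 3.1 (Exchangeable nulls).** A random vector $(p_1,\dots,p_n)\in[0,1]^n$ has exchangeable nulls if

1. $\mathbb P(p_i\le u)\le u$ for all $i\in\mathcal H_0(n)$ and $u\in[0,1]$;
2. swapping any two null coordinates leaves the law of the whole vector unchanged.

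The positions and marginal laws of the non-nulls are unrestricted. Here are two examples.

*Shared reference data.* Suppose $p_i=P(X_i,\mathcal C)$ for a fixed map $P$, where $\mathcal C$ contains all training and calibration data. Condition 2 holds if the ID test examples are i.i.d. given $\mathcal C$ and the OOD examples. Every marginally valid construction of this form is therefore covered. This includes empirical p-values, their Bonferroni combination over several scores, and full conformal p-values.

*Shuffled test sets.* Take $n$ valid p-values with arbitrary dependence, and present them in an independent, uniformly random order. Given the positions of the non-nulls, they have exchangeable nulls.

For an online rule, let $W$ denote its **worst-case FDR**: the supremum of $\mathrm{FDR}(n)$ over all $n$, all null sets and all laws with exchangeable nulls.

### 3.2. The g-LOND Algorithm with General Weights

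Throughout, $\alpha\in(0,1)$, the function $f:[0,1]\to[0,\infty]$ is continuous and strictly increasing with $f(0)=0$, and $\gamma_1\ge\gamma_2\ge\dots\ge0$. We assume neither condition in (2) unless stated. Write $f^{-1}(y)=\sup\{u\in[0,1]:f(u)\le y\}$.

**Definition 3.2.** *g-LOND* is the rule (1). *LOND* is the case $f(u)=u$ and $\sum_i\gamma_i=1$. *Harmonic g-LOND* is the case $\gamma_i=1/(i+1)$. The *power weights* are $\gamma_i=i^{-v}/\zeta(v)$ with $v>1$.

**Definition 3.3 (Monotone rule).** A rule is monotone if $r_i=\mathbf 1\{p_i\le t_i(r_1,\dots,r_{i-1})\}$, where each $t_i$ is deterministic and coordinatewise nondecreasing.

Every g-LOND rule is monotone.

## 4. FDR Control under Exchangeable Nulls

We begin with a lemma that reduces FDR control to counting. Fix a monotone rule and $u\in[0,1]$. For an index $i$ and a string $r\in\{0,1\}^{i-1}$ with $t_i(r)\ge u$, set

$$k=1+\sum_{s<i}r_s,\qquad M=\#\{s\le i:t_s(r_1,\dots,r_{s-1})\ge u\}.$$

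Let $\Phi(u)$ be the supremum of $(M+\mathbf 1\{k\ge2\})/k$ over all such pairs $(i,r)$, and zero if there is none. Roughly, $\Phi(u)$ is the largest number of tests at level at least $u$ that the rule performs per rejection.

**Lemma 4.1.** *Suppose the nulls are exchangeable, and let $\ell=\max\mathcal H_0(n)$. Every monotone rule satisfies*

$$\mathrm{FDR}(n)\le\mathbb E\,\Phi(p_\ell)\le\int_0^1\Phi(u)\,du.$$

For g-LOND, this count is governed by an envelope of the weights. For integers $x\ge1$, define

$$\gamma_x^*=\sup_{k\in\mathbb N}k\gamma_{kx},\qquad b_x=f^{-1}(\alpha\gamma^*_x),\qquad B=\sum_{x\ge1}b_x.$$

**Theorem 4.2.** *The g-LOND algorithm satisfies $W\le B+b_1$. If $b_1<1$, then also*

$$W\ge\frac{B^-}{1+B^-},\qquad B^-=\min\Big\{1,\ \big(B-3\sqrt{Bb_1}\big)_+\Big\},$$

*where $B^-=1$ if $B=\infty$.*

The proofs are in Appendices A.1 and A.2. The two bounds give $W=(1+o(1))B$ as $B\to0$ and $b_1/B\to0$. If $i\gamma_i$ is nonincreasing, then $\gamma^*=\gamma$. In that case $B$ is just the union bound for making any rejection on a stream with no OOD examples.

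Taking $f(u)=u$ removes the first safeguard.

**Corollary 4.3 (No dependence correction).** *For LOND, let $K=\sum_x\gamma_x^*$. Then*

$$\tfrac1{32}\min\{1,\alpha K\}\le W\le\alpha(K+1).$$

*If $i\gamma_i$ is nonincreasing, then*

$$1-e^{-\alpha}\le W\le(1+\gamma_1)\alpha.$$

*In particular, $W\le v\alpha$ for the power weights.*

The proof is in Appendix A.3. Thus $W/\alpha$ stays bounded as $\alpha\to0$ if and only if $K<\infty$. Flat weights on the first $N$ indices have $K\ge H_N-1$, so they suffer the same logarithmic inflation as BH. With power weights, running LOND at level $\alpha/v$ is enough.

The next result shows that both the excess term and the exchangeability assumption are needed.

**Proposition 4.4.**

1. *Let $\gamma_i=\mathbf 1\{i\le N\}/(iH_N)$. For every sufficiently large $N$, LOND has $W\ge(1+0.4\gamma_1)\alpha$ for all sufficiently small $\alpha$.*
2. *Fix $\alpha$. Over arbitrarily dependent valid p-values, the worst-case FDR of LOND with power weights tends to one as $v\downarrow1$.*

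The proof is in Appendix A.4. We now keep the first safeguard and remove the second.

**Theorem 4.5 (No summability).** *The worst-case FDR of harmonic g-LOND is*

$$W=\min\Big\{1,\ \alpha\int_{\{u:\,f(u)<\alpha\}}\frac{du}{f(u)}\Big\}.$$

*In particular, $\int_0^1du/f(u)\le1$ implies $\mathrm{FDR}(n)\le\alpha$ for every $n$.*

The proof is in Appendix A.5. It also shows that e-LOND with weights $1/(i+1)$ has FDR at most $\alpha$ when the null e-values are exchangeable in the sense of condition 2.

This robustness is not shared by all rules that are valid under independence. Let $\sum_i\gamma_i=1$, $0<w_0\le w_1$ and $w_0+w_1\le\alpha$. Javanmard & Montanari (2018) define the following two rules.

- LORD 1 tests at level $w_0\gamma_i$ until the first rejection. Afterwards it uses $w_1\gamma_{i-\tau}$, where $\tau$ is the latest rejection time.
- LORD 2 tests at level $w_0\gamma_i+w_1\sum_{s<i}r_s\gamma_{i-s}$.

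**Proposition 4.6.** *LORD 1 has $W\le\alpha$. For LORD 2 with power weights and fixed $w_0,w_1$, we have $W\to1$ as $v\downarrow1$.*

The proof is in Appendix A.6.

## 5. Asymptotic FPR of Harmonic g-LOND

### 5.1. Analytical Framework

Let $\theta_i$ indicate that example $i$ is OOD. In this section the pairs $(\theta_i,p_i)$ are i.i.d., with $\mathbb P(\theta_i=1)=\pi>0$ and $p_i>0$ almost surely. For empirical p-values, the statements apply conditionally on the reference data. Write $\mathbb P_1$ for the law of an OOD p-value, and define

$$h(z)=\mathbb P\big(f(p_1)\le\alpha z\big),\qquad z\in[0,1].$$

Nonincreasing summable weights satisfy $i\gamma_i\to0$. Since the $i$-th level is at most $f^{-1}(\alpha i\gamma_i)$, they give $\mathrm{FPR}(n)\to1$ almost surely for every fixed OOD distribution. With empirical p-values, which are bounded away from zero, the algorithm stops rejecting after a deterministic time.

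Harmonic g-LOND instead rejects example $n+1$ when

$$f(p_{n+1})\le\alpha Z_n,\qquad Z_n=\frac{D(n)+1}{n+2}.$$

Hence $Z_n$ is the proportion of one color in a generalized Pólya urn with urn function $h$ (Hill et al., 1980). We prove the facts we need about this urn directly.

### 5.2. Asymptotic Property of the FPR

**Theorem 5.1.** *For every $i\ge1$ and $\delta>0$, harmonic g-LOND satisfies*

$$\mathbb P(r_i=0\mid\theta_i=1)\le2\delta+\mathbb P_1\big(f(p)>\alpha\pi\delta\big).$$

This bound does not deteriorate with $i$, and it allows discrete p-values. For the limit, our benchmark is offline e-BH (Wang & Ramdas, 2022) applied to the values $1/f(p_i)$. It rejects the indices $i\le n$ with $f(p_i)\le\alpha R_n/n$, where

$$R_n=\max\big\{j\in\{0,\dots,n\}:\#\{i\le n:f(p_i)\le\alpha j/n\}\ge j\big\}.$$

**Theorem 5.2.** *Suppose $h$ is continuous and $h(z)>z$ on $(0,z^*)$, for some $z^*\in(0,1)$. Then harmonic g-LOND satisfies*

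$$\limsup_n\mathrm{FPR}(n)\le\mathbb P_1\big(f(p)>\alpha z^*\big)\quad\text{almost surely.}$$

*If also $h(z)<z$ on $(z^*,1]$, then almost surely the FPRs of harmonic g-LOND and offline e-BH both converge to this value, and the two procedures disagree on $o(n)$ of the first $n$ examples.*

For a concrete case, take $f_0(u)=\frac u2(2-\log u)^2$. This function is strictly increasing on $[0,1]$ and has $\int_0^1du/f_0(u)=1$. Let $p_i=\Psi(T_i)$, where the null statistic has continuous survival function $\Psi$ and the OOD statistic is shifted by $\mu>0$.

**Corollary 5.3.** *Let $\lambda>1$, and run harmonic g-LOND with $f_0$.*

1. *If the null density is proportional to $e^{-|t|^\lambda/\lambda}$, then $\limsup_n\mathrm{FPR}(n)<1$ almost surely for all fixed $\pi$ and $\mu$.*
2. *Suppose $-\log\Psi(t)\sim t^\lambda/\lambda$ as $t\to\infty$. If $\pi=n^{-\beta}$ and $\mu=(\lambda r\log n)^{1/\lambda}$ with $0<\beta<\min\{r,1\}$, then $\mathrm{FPR}(n)\to0$ in probability.*

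The proofs are in Appendix A.7. Part 2 is the mixture form of the generalized Gaussian-like model of Ma et al. (2025), whose theorem assumes $\beta<1/2$ and $r>\beta+v-1$. The boundary $r=\beta$ is the one known for BH and LORD with independent p-values (Arias-Castro & Chen, 2017; Chen & Arias-Castro, 2021).

## 6. Conclusion

With exchangeable ID p-values, g-LOND needs only one of its two safeguards. Dropping the p-value inflation costs a factor of at most $1+\gamma_1$ when $i\gamma_i$ is nonincreasing. Replacing the summable weights by $1/(i+1)$ leaves the FDR guarantee unchanged and allows detection to continue indefinitely. The results are theoretical, and we report no experiments. They do not cover data-dependent stopping times or drift in the ID distribution.

## Impact Statement

These results justify less conservative OOD detectors. In safety-critical use, exchangeability should be checked, since updating the score during deployment can violate it.

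## A. Proofs

### A.1. Proof of Lemma 4.1

If there are no nulls, the FDR is zero. Otherwise, for $s\in\mathcal H_0(n)$, let $p^s$ be the vector $p$ with coordinates $s$ and $\ell$ swapped. Let $r^s_j$ and $D^s$ be the decisions and the total number of rejections on $p^s$. Since $p^s$ has the same law as $p$,

$$\mathrm{FDR}(n)=\mathbb E\sum_{s\in\mathcal H_0(n)}\frac{r^s_s}{D^s\vee1}.\tag{4}$$

We bound the sum for each fixed $p$. Put $u=p_\ell$. The runs on $p$ and $p^s$ agree before time $s$, so $r^s_s=1$ exactly when $s$ belongs to

$$A=\{s\in\mathcal H_0(n):t_s(r_1,\dots,r_{s-1})\ge u\}.$$

If $A$ is empty, the sum vanishes. Otherwise let $i=\max A\le\ell$ and $k=D(i-1)+1$. Clearly $D^i\ge k$.

Now take $s\in A$ with $s<i$. The vectors $p$ and $p^s$ agree on $\{1,\dots,i-1\}\setminus\{s\}$, and $r_s^s=1$. Monotonicity and induction give $r^s_j\ge r_j$ for every $j<i$. Hence $D^s\ge k-r_s$.

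If $k=1$, the sum in (4) is at most $|A|$. If $k\ge2$, at most $k-1$ indices $s<i$ have $r_s=1$, so the sum is at most

$$\frac{|A|}k+(k-1)\Big(\frac1{k-1}-\frac1k\Big)=\frac{|A|+1}k.$$

Since $|A|\le M$, the sum is at most $\Phi(p_\ell)$ in both cases. Finally, $\Phi$ is nonincreasing and $p_\ell$ is stochastically at least uniform, so $\mathbb E\Phi(p_\ell)\le\int_0^1\Phi$. ∎

### A.2. Proof of Theorem 4.2

**Upper bound.** The sequence $b_x$ is nonincreasing. Let $N(u)=\#\{x:b_x\ge u\}$, so that $\int_0^1N=B$. Suppose $f(u)\le\alpha k\gamma_i$ with $k\le i$, and put $x=\lfloor i/k\rfloor\ge1$. Then $k\gamma_i\le k\gamma_{kx}\le\gamma_x^*$. It follows that $u\le b_x$ and $N(u)\ge x$. Since $M\le i$ and $(i+1)/k\le x+1$,

$$\Phi(u)\le N(u)+\mathbf 1\{u\le b_1\}.$$

Lemma 4.1 gives $W\le B+b_1$.

The lower bounds rest on the following construction.

**Lemma A.1.** *Fix a rule, a horizon $n$, a null set, a Borel set $E\subset(0,1)$ and a measurable function $q:E\to(0,1]$ with $\Lambda=\int_Edu/q(u)<\infty$. For $u\in E$, let $P_u$ be a law under which*

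- *the non-null p-values are constants, depending measurably on $u$;*
- *the null p-values independently equal $u$ with probability $q(u)$, and equal $1$ otherwise.*

*If $d_n(u)$ is the FDR at time $n$ under $P_u$, then*

$$W\ge\frac1{\Lambda\vee1}\int_E\frac{d_n(u)}{q(u)}\,du.$$

*Proof.* Draw $u$ from the subprobability density $1/((\Lambda\vee1)q(u))$ on $E$, and then sample from $P_u$. With the remaining probability, set all p-values to one. The resulting law is invariant under swaps of nulls. For a null index $s$ and $t<1$, we have $\mathbb P(p_s\le t)=|E\cap(0,t]|/(\Lambda\vee1)\le t$. Its FDR is at least the stated quantity. ∎

Under $P_u$, we call a null *active* if its p-value is $u$.

**Lower bound.** Assume $B^->0$. Every level is at most $b_1<1$, so a p-value equal to one is never rejected. Fix integers $L\ge2$ and $X\ge1$, and fix $\varepsilon\in(0,1)$. By continuity of $f^{-1}$, for each $x\le X$ we can choose $k_x$ with

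$$f^{-1}(\alpha k_x\gamma_{k_xx})\ge(1-\varepsilon)b_x.$$

Let $n=\max_{x\le X}k_xx$, and let the non-nulls be the multiples of $L$. Define

$$x(u)=\#\{x\le X:(1-\varepsilon)b_x\ge u\},\qquad E=\{u>0:x(u)\ge L+2\}.$$

Put $\psi(u)=(1-1/L)(x(u)-L)$ on $E$, and $\psi=0$ elsewhere. Then $\psi\ge1$ on $E$, and $\psi(u)\ge(1-1/L)x(u)-L$ for all $u>0$. Integrating over $(0,b_1]$ gives

$$S:=\int\psi\ \ge\ (1-1/L)(1-\varepsilon)\sum_{x\le X}b_x-Lb_1.\tag{5}$$

Suppose $S>0$. Put $\eta=\min\{1,S\}$ and $q=\eta/\psi$ on $E$, so that $\Lambda=S/\eta\ge1$.

For $u\in E$, write $x=x(u)$ and $k=k_x$. Under $P_u$, give the first $k-1$ non-nulls p-value zero and the other non-nulls p-value one. There are then exactly $k-1$ true rejections. Every null in $((k-1)L,kx]$ is tested at a level of at least $f^{-1}(\alpha k\gamma_{kx})\ge u$. The number $m$ of these nulls satisfies

$$m\ge(1-1/L)\big(kx-(k-1)L\big)\ge k\psi(u).$$

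The number of false rejections is therefore at least a variable $Y\sim\mathrm{Bin}(m,q)$. With $Y'\sim\mathrm{Bin}(m-1,q)$ and $0/0=0$, Jensen's inequality gives

$$d_n(u)\ge\mathbb E\frac Y{Y+k-1}=mq\,\mathbb E\frac1{Y'+k}\ge\frac{mq}{mq+k}\ge\frac\eta{1+\eta}.$$

Lemma A.1 yields $W\ge\eta/(1+\eta)$.

Now let $X\to\infty$ and $\varepsilon\to0$ in (5). If $B=\infty$, take $L=2$. Otherwise take $L=\lceil\sqrt{B/b_1}\rceil\ge2$, for which

$$(1-1/L)B-Lb_1\ge B-2\sqrt{Bb_1}-b_1\ge B-3\sqrt{Bb_1}.$$

This proves the lower bound. ∎

### A.3. Proof of Corollary 4.3

Here $B=\alpha K$. Since $k\gamma_k\le\sum_{i\le k}\gamma_i\le1$, we have $b_1\le\alpha<1$. Theorem 4.2 gives $W\le\alpha(K+1)$. A stream of independent uniform nulls gives

$$W\ge1-\prod_i(1-\alpha\gamma_i)\ge1-e^{-\alpha}\ge\alpha/2.$$

If $K<16$, this is at least $\alpha K/32$. If $K\ge16$, then $B^-\ge\min\{1,\alpha K/4\}$, so $W\ge\min\{1,\alpha K\}/8$.

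If $i\gamma_i$ is nonincreasing, then $k\gamma_{kx}\le\gamma_x$. Hence $B=\alpha$ and $b_1=\alpha\gamma_1$. For the power weights, $\gamma_1=1/\zeta(v)\le v-1$. ∎

### A.4. Proof of Proposition 4.4

**Part 1.** Put $c=\alpha\gamma_1=\alpha/H_N$ and write $u=cz$. At a time $i\le N$, the p-value $u$ is rejected if and only if $D(i-1)+1\ge zi$. Fix a large integer $X\le N$, and let $\delta=X^{-1/4}$ and $T=\lceil X^{3/4}\rceil$. We apply Lemma A.1 with $n=N$, non-nulls $1,\dots,T$, and $E=(0,c(1-\delta)]$.

*Case $z\le1/X$.* Set the non-null p-values to one, and let $q=N^{-2}$. There are $m=\min\{\lfloor1/z\rfloor,N\}-T$ null positions at which $u$ is rejected whatever the history. Thus $d_N\ge1-(1-q)^m\ge mq(1-1/N)$. Moreover,

$$\int_0^{1/X}\min\{\lfloor1/z\rfloor,N\}\,dz=\sum_{i\le N}\min\{1/i,1/X\}=1+H_N-H_X.$$

This range contributes at least $c(1-1/N)(1+H_N-H_X-T/X)$ to $\int_E d_N/q$.

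*Case $1/X<z\le1-\delta$.* Set the non-null p-values to zero, and let $q=z/(1-\delta)$. Let $Y_j$ count the active nulls among the first $j$ nulls. If $zj-Y_j\le\delta T$ for every $j\ge0$, then $T+1+Y_j\ge z(T+j+1)$ for every $j$. By induction, all active nulls up to time $N$ are then rejected.

Since $q(1-e^{-\delta})\ge\delta z$, the process $e^{\delta(zj-Y_j)}$ is a supermartingale. By Ville's inequality, the event above has probability at least $1-e^{-\delta^2T}$. On it, the FDP is $Y_{N-T}/(T+Y_{N-T})$, which tends to one as $N\to\infty$. By Fatou's lemma, this range contributes at least

$$c\Big[(1-\delta)\big(1-e^{-\delta^2T}\big)\log\big((1-\delta)X\big)-o(1)\Big],$$

where $o(1)$ refers to $N\to\infty$ and does not depend on $\alpha$.

For small $\alpha$, we have $\Lambda\le c(N^2+\log X)\le1$. Adding the two contributions and using $\alpha=cH_N$ gives

$$\frac{W-\alpha}c\ge1-H_X-\frac TX+(1-\delta)\big(1-e^{-\delta^2T}\big)\log\big((1-\delta)X\big)-o(1).$$

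Apart from the $o(1)$ term, the right side tends to $1-\lim_X(H_X-\log X)=0.422\ldots$ as $X\to\infty$. Choose $X$, then $N$, then $\alpha$.

**Part 2.** Let the odd indices be non-null, and fix an integer $A\ge1$. Block $j$ consists of the $2^j$ even indices in $(2^{j+1},2^{j+2}]$. Put $a_j=\alpha\gamma_{2^{j+2}}$. For each integer $1\le k\le2^j/A$, define scenario $(j,k)$ as follows:

- the first $k-1$ non-nulls have p-value zero;
- a uniformly random subset of $Ak$ indices in block $j$ has p-value $ka_j$;
- all other p-values equal one.

LOND rejects exactly the indices in the first two groups. After block $j$, the FDP is therefore at least $A/(A+1)$.

Give scenario $(j,k)$ the weight $a_j2^j/(Ak)$. The total weight is

$$\frac{\alpha\,4^{-v}}{A\,\zeta(v)}\sum_j2^{-(v-1)j}H_{\lfloor2^j/A\rfloor}.$$

As $v\downarrow1$, we have $\zeta(v)\sim1/(v-1)$, while the terms with $1\le(v-1)j\le2$ sum to order $(v-1)^{-2}$. So the total weight diverges.

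For $v$ close to one, choose finitely many scenarios with total weight at least one, and normalize their weights into probabilities. A null in block $j$ then takes each value $ka_j$ with probability at most $a_j$, so it is a valid p-value. For large $n$ we obtain $\mathrm{FDR}(n)\ge A/(A+1)$. Since $A$ is arbitrary, the claim follows. ∎

### A.5. Proof of Theorem 4.5

Let $I=\alpha\int_{\{f<\alpha\}}du/f(u)$.

**Upper bound.** If $f(u)\le\alpha k/(i+1)$ with $k\le i$, then $f(u)<\alpha$ and $(M+1)/k\le(i+1)/k\le\alpha/f(u)$. Thus

$$\Phi(u)\le\frac\alpha{f(u)}\mathbf 1\{f(u)<\alpha\},$$

and Lemma 4.1 gives $W\le I$. For e-values $e_i$, take $f(u)=u$ and $p_i=\min\{1,1/e_i\}$. The same display gives $\mathbb E\Phi(p_\ell)\le\alpha\,\mathbb Ee_\ell\le\alpha$.

**Lower bound.** Write $z=f(u)/\alpha$. For $\varepsilon>0$, take

$$E=\{u\in(0,1):\varepsilon\le z\le1/(1+\varepsilon)\},\qquad q(u)=(1+\varepsilon)z.$$

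Let the first $T$ hypotheses be non-null with p-value zero, and let all others be null. Let $Y_j$ count the active nulls among the first $j$ nulls. By induction, every active null is rejected provided that

$$T+1+Y_j\ge z(T+j+2)\quad\text{for all }j\ge0.\tag{6}$$

Since $q>z$, the strong law gives $\inf_j(Y_j-zj)>-\infty$ almost surely. Since $z<1$, the probability of (6) tends to one as $T\to\infty$. On (6), the number of false rejections diverges and there are only $T$ true rejections. Therefore

$$\lim_{T\to\infty}\liminf_{n\to\infty}d_n(u)=1\qquad\text{for each }u\in E.$$

Lemma A.1 and two applications of Fatou's lemma give $W\ge\Lambda/(\Lambda\vee1)=\min\{1,\Lambda\}$. As $\varepsilon\downarrow0$, monotone convergence gives $\Lambda\uparrow I$. ∎

### A.6. Proof of Proposition 4.6

**LORD 1.** The rule is monotone because $\gamma$ is nonincreasing and $w_0\le w_1$. For $a\in\{0,1\}$, put $N_a(u)=\#\{x:w_a\gamma_x\ge u\}$. Splitting a history at its rejections gives $M\le N_0+(k-1)N_1$. If any level is at least $u$, then $N_1\ge1$. Hence

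$$\frac{M+1}k\le\frac{N_0+kN_1}{k}\le N_0+N_1.$$

Lemma 4.1 gives $W\le w_0+w_1\le\alpha$.

**LORD 2.** Let the even indices be non-null. Fix integers $1\le A\le X$, and put $u_x=w_1(2x)^{-v}$ and $E=[u_{X+1},u_A)$. For $u\in[u_{x+1},u_x)$, let $q(u)=A/x$. Give the multiples of $2x$ p-value zero and the other non-nulls p-value one. All levels are at most $\alpha$, so p-values equal to one are never rejected.

The level at time $i$ is at least

$$w_1\sum_{1\le j\le(i-1)/(2x)}\gamma_{2xj},$$

which tends to $u_x>u$. Every sufficiently late active null is therefore rejected. False and true rejections have limiting densities $A/(2x)$ and $1/(2x)$, so $d_n(u)\to A/(A+1)$.

As $X\to\infty$,

$$\Lambda=\frac1A\sum_{x=A}^Xx(u_x-u_{x+1})\ \longrightarrow\ u_A+\frac1A\sum_{x>A}u_x.$$

This limit diverges as $v\downarrow1$. For $v$ close to one, we can thus choose $X$ with $\Lambda\ge1$. Lemma A.1 and dominated convergence give $W\ge A/(A+1)$, and $A$ is arbitrary. ∎

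### A.7. Proofs of Theorems 5.1 and 5.2 and Corollary 5.3

**Lemma A.2.** *If $0<z_0<z_1\le1$ and $h(z)\ge z$ on $[z_0,z_1]$, then*

$$\mathbb P(Z_n<z_0\text{ for some }n\ge0)\le2z_0/z_1.$$

*Proof.* The process $D(n)$ is a Markov chain that increases by one with probability $h(Z_n)$. We compare it with a second chain. Let $\Theta$ be uniform on $(0,z_1)$. Given $\Theta$, let $D'(n)$ be the partial sums of i.i.d. Bernoulli$(\Theta)$ variables, and put $Z_n'=(D'(n)+1)/(n+2)$.

The chain $D'$ increases with probability $m_n=\mathbb E[\Theta\mid D'(0),\dots,D'(n)]$. This is the mean of a $\mathrm{Beta}(D'(n)+1,\,n-D'(n)+1)$ law conditioned on $(0,z_1)$. Hence $m_n\le\min\{Z'_n,z_1\}$.

Let $\sigma=\inf\{n:Z_n'<z_0\}$ and $\rho=\mathbb P(\sigma<\infty)$. The integral of $\Theta$ over any event of probability $\rho$ is at least $z_1\rho^2/2$. Therefore

$$z_1\rho^2/2\le\mathbb E[\Theta;\sigma<\infty]=\mathbb E[m_\sigma;\sigma<\infty]\le z_0\rho,$$

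so $\rho\le2z_0/z_1$.

Now drive the transitions of both chains with the same uniform variables. Suppose $n<\sigma$ and $D(n)\ge D'(n)$. Then $y=\min\{Z_n',z_1\}$ lies in $[z_0,z_1]$, so $h(Z_n)\ge h(y)\ge y\ge m_n$. It follows that $D(n+1)\ge D'(n+1)$. On $\{\sigma=\infty\}$, we obtain $Z_n\ge Z_n'\ge z_0$ for all $n$. ∎

**Proof of Theorem 5.1.** Let $g=\mathbb P_1(f(p)\le\alpha\pi\delta)$. If $g\le\delta$, the claim is trivial. Otherwise $h(z)\ge\pi g\ge z$ on $[\pi\delta,\pi g]$, and Lemma A.2 gives $\mathbb P(Z_{i-1}\ge\pi\delta)\ge1-2\delta/g$. Since $(\theta_i,p_i)$ is independent of $Z_{i-1}$,

$$\mathbb P(r_i=1\mid\theta_i=1)\ge g\,(1-2\delta/g)=g-2\delta.$$

This is the stated bound. ∎

**Proof of Theorem 5.2.** Apply Lemma A.2 with $z_1=z^*/2$ and let $z_0\downarrow0$. This gives $\underline z:=\liminf_n Z_n>0$ almost surely. By the strong law for bounded martingale differences,

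$$Z_n-\frac1n\sum_{i=0}^{n-1}h(Z_i)\to0\quad\text{almost surely.}\tag{7}$$

Since $h$ is continuous and nondecreasing, (7) gives $\underline z\ge h(\underline z)$, and so $\underline z\ge z^*$. For each $z<z^*$, every sufficiently late example with $f(p_i)\le\alpha z$ is thus rejected. Apply the strong law and let $z\uparrow z^*$. This gives the FPR bound, because continuity of $h$ rules out an atom of $f(p)$ at $\alpha z^*$.

Under the additional hypothesis, (7) also shows that $\bar z:=\limsup_n Z_n$ satisfies $\bar z\le h(\bar z)$. Hence $\bar z\le z^*$ and $Z_n\to z^*$.

By the Glivenko–Cantelli theorem, the empirical version of $h$ converges uniformly. The function $h(z)-z$ is positive just below $z^*$, and its maximum on each interval $[z^*+\varepsilon,1]$ is negative. Therefore $R_n/n\to z^*$ almost surely.

Fix $\varepsilon>0$. For large $n$, apart from a bounded number of initial indices, both procedures reject when $f(p_i)\le\alpha(z^*-\varepsilon)$ and accept when $f(p_i)>\alpha(z^*+\varepsilon)$. The remaining claims follow from the strong law as $\varepsilon\downarrow0$. ∎

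**Proof of Corollary 5.3.** For part 1, let $u=\Psi(t)$ with $t\ge\mu$. For $s\ge t$,

$$\frac{s^\lambda-(s-\mu)^\lambda}{\lambda}\ge\mu(t-\mu)^{\lambda-1}.$$

Integrating the likelihood ratio gives $\mathbb P_1(p\le u)\ge u\exp\{\mu(t-\mu)^{\lambda-1}\}$. On the other hand, $f_0(u)/u=O(t^{2\lambda})$ as $t\to\infty$. Taking $z=f_0(u)/\alpha$ shows that $h(z)/z\to\infty$ as $z\downarrow0$. Theorem 5.2 therefore applies with some $z^*>0$, and $\mathbb P_1(f_0(p)\le\alpha z^*)>0$.

For part 2, fix $\beta'\in(\beta,r)$. Put $t_n=(\lambda\beta'\log n)^{1/\lambda}$ and $\delta=1/\log n$. For large $n$,

$$f_0(\Psi(t_n))=n^{-\beta'+o(1)}\le\alpha\pi\delta.$$

Since $\mu-t_n\to\infty$, we get $\mathbb P_1(f_0(p)>\alpha\pi\delta)\to0$. By Theorem 5.1, the expected number of missed OOD examples is $o(n\pi)$. Because $n\pi\to\infty$, we also have $|\mathcal H_1(n)|/(n\pi)\to1$ in probability. Markov's inequality completes the proof. ∎
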